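# Finite-Dimensional Structured MDPs Are Linear-Quadratic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic programming becomes a recursion on finitely many parameters when the Bellman operator preserves a finite-dimensional cone of value functions. The linear quadratic regulator is the classical example, and this paper establishes a converse. Consider a controllable Markov decision process (MDP) on Polish spaces with an inf-compact cost. Suppose that its noise and greedy dynamics lose no information, and that the invariant cone can express every state as a target. Then the state space is homeomorphic to $\mathbb R^n$. In the resulting coordinates, the value functions are quadratic, the mean dynamics are affine, and the cost of every undominated action is quadratic. No differentiability or linear structure is assumed. For smooth systems, conditions on the model replace those on targets and greedy dynamics, and every finite-dimensional invariant class is again quadratic. For fully actuated systems, this persists at all but $\binom{n+2}{2}$ stages when the class may change with the stage. Underactuated systems are covered when the noise is absent or preserves the class.

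## 1. Introduction

Exact algorithms for MDPs with general state spaces rely on a class of value functions that survives a Bellman backup. Gupta and Mahajan [1] recently built a theory of unbounded-cost MDPs on this principle. Their transition operator sends a structured class $\mathcal V$ of value functions to a class of Q functions, and a greedy policy sends it back. From this they derive an existence theorem and policy gradient algorithms. Their iterates are described by finitely many numbers when $\mathcal V$ is finite-dimensional, as in their running example, the linear quadratic regulator (LQR).

It is natural to look for further examples. A well-chosen basis of polynomials, trigonometric functions, or learned features might close the recursion for some nonlinear system. The goal of this paper is to show that, under controllability and nondegeneracy conditions, this happens only when the recursion is a Riccati recursion written in other coordinates.

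The difficulty is that invariance constrains only the *minimum* of each Q function. It gives no equation for the dynamics, and a Polish space has no coordinates in which to write one. We obtain both by differentiating the Bellman operator with respect to the value function. The first derivative yields a Lie group acting on the states. The second yields a Riemannian metric, whose normal coordinates make every value function quadratic.

### 1.1 Motivating Applications

**Exactly solvable control problems.** Pates and Rantzer [2] discuss three families with explicit solutions: finite problems, LQR, and positive systems with linear cost [3]. They derive the last two from a condition on cones for linear dynamics. Their results construct solvable problems, whereas we ask what solvability forces on a nonlinear model.

**Linear function approximation.** A standard hypothesis in reinforcement learning is linear Bellman completeness [4, 5, 6]. It asks for a finite-dimensional space of Q functions that contains the cost and is closed under backups. Its usual examples are low-rank MDPs and LQR [5]. The minima over actions of the nonnegative Q functions generate an invariant cone, which is finite-dimensional when the transition operator is injective on its span. Our results therefore limit where this hypothesis can hold.

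**Koopman liftings.** The works [7, 8] determine when finitely many features evolve linearly under all inputs. We assume no evolution equation for the features.

### 1.2 Contributions

Our main result, Theorem 4.1, characterizes linear-quadratic models among MDPs on Polish spaces. Examples show that controllability, targets, and the two nondegeneracy conditions are each needed. Theorem 5.2 treats smooth systems on $\mathbb R^n$ with no richness condition on the class. It shows that the Bellman operator acts as a Riccati map and that the class has dimension at most $\binom{n+2}{2}$. Theorem 5.3 allows stage-dependent classes of arbitrary finite dimension. To our knowledge, no converse of this kind was known.

The closest analogue is the classification of finite-dimensional estimation algebras of maximal rank in nonlinear filtering [9]. In one variable, dimension bounds for invariant subspaces of nonlinear differential operators appear in [10]. Several of our tools also have precedents:

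- Golowich and Moitra [6] differentiate a backup with respect to its parameter to obtain linearity along greedy policies.
- Mendes and Radeschi [11] relate products of gradients to the Jordan product of Hessians.
- Idempotents of real algebras are obtained topologically in [12].
- Functions whose gradient norm depends only on their value are studied in [13].
- Global coordinates that make a *single* function quadratic are studied in [14].

### 1.3 Notation

A function on $\mathbb R^n$ is *quadratic* if it is a polynomial of degree at most two. Smooth means $C^\infty$. We write $\mathfrak D$ for the derivative of an operator and $d$ for the differential of a map on a manifold. The minimum of an empty set is $+\infty$.

### 1.4 Organization

Section 2 collects the tools, and Section 3 states the model and assumptions. Section 4 proves the main theorem. Section 5 treats smooth systems and stage-dependent classes. Section 6 concludes, and the appendices contain three deferred proofs.

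## 2. Technical background

### 2.1 Primer on Function Spaces, Groups, and Geodesics

**Finite-dimensional function spaces.** If $\mathcal W$ is a finite-dimensional space of functions, then finitely many point evaluations span $\mathcal W^*$. Hence $\mathcal W$ is closed under pointwise limits. Continuity and differentiability of a map into $\mathcal W$ can be checked pointwise.

**Inf-compact functions.** A function $\varphi\not\equiv+\infty$ with values in $(-\infty,+\infty]$ is inf-compact if all sets $\{\varphi\le\lambda\}$, $\lambda\in\mathbb R$, are compact. Let $w\ge0$ be continuous and vanish only at $y$. Compactness gives

$$\min(\varphi+\tau w)\uparrow\varphi(y)\qquad\text{as }\tau\to\infty. \tag{2.1}$$

If $\varphi(y)<\infty$, then the minimizers converge to $y$.

**Quadratic functions.** If $p$ and $q$ are quadratic and $p^2\le q$ on $\mathbb R^n$, then $p$ is affine. We call this the *growth test*. For a matrix $H\succ0$,

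$$\min_\alpha\Big[\tfrac12|\alpha|^2+\tfrac12(x+B\alpha)^\top H(x+B\alpha)\Big]=\tfrac12x^\top(H^{-1}+BB^\top)^{-1}x. \tag{2.2}$$

**Alexandrov's theorem.** The gradient of a $C^1$ concave function on an open convex subset of $\mathbb R^d$ is differentiable almost everywhere, with a symmetric negative semidefinite derivative [15, Theorem 13.51].

**Linear groups.** A closed subgroup of $GL(d,\mathbb R)$ is an embedded Lie subgroup. Each orbit of its identity component is a connected real-analytic manifold, analytically and injectively immersed in $\mathbb R^d$, on which that component acts analytically [16, Chapter II].

**Geodesics and retractions.** If a smooth function on a Riemannian manifold has gradient of norm one, then its gradient curves are unit-speed geodesics. If $r$ is a smooth self-map of a connected manifold with $r\circ r=r$, then its image is an embedded submanifold without boundary [17, Theorem 1.13].

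### 2.2 Gradient Algebras

**Definition 2.1.** Let $\mathcal X$ be a connected Riemannian manifold of dimension $n$. A *gradient algebra* is a finite-dimensional space of smooth functions on $\mathcal X$ that contains the constants and is closed under the product

$$u\bullet u'=\tfrac12\langle\nabla u,\nabla u'\rangle .$$

**Proposition 2.2.** *Let $\mathcal E$ be a gradient algebra on $\mathcal X$.*

*(a) Suppose that a member of $\mathcal E$ has a critical point $y$ with invertible Hessian. Then there is a chart $z$ from a neighborhood of $y$ onto a ball centered at $z(y)=0$ in which every member of $\mathcal E$ is quadratic. The metric is Euclidean at $0$. Some $e\in\mathcal E$ satisfies $e=\frac12|z|^2$ and $\nabla e=z\cdot\partial_z$ in this chart.*

*(b) Suppose that $\mathcal X$ is diffeomorphic to $\mathbb R^n$ and that $\mathcal E$ contains an inf-compact function. Then the same conclusions hold with a diffeomorphism $z:\mathcal X\to\mathbb R^n$.*

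*In both cases, $\mathcal E$ contains the homogeneous parts of its members.*

*Proof.* See Appendix A. ∎

## 3. Problem Formulation

We study an MDP $(\mathcal S,\mathcal A,\mathcal K,P,c,\gamma)$ with the following components.

- The state space $\mathcal S$ and the action space $\mathcal A$ are Polish.
- The feasible pairs form a Borel set $\mathcal K\subset\mathcal S\times\mathcal A$ with nonempty sections $\mathcal K(s)$.
- The transition kernel is $P(\cdot|s,a)=N(\cdot|f(s,a))$. The map $f:\mathcal K\to\mathcal S$ gives the *post-decision state*, and the Markov kernel $N$ on $\mathcal S$ is the noise. This includes deterministic systems and systems with additive noise.
- The cost is $c:\mathcal K\to[0,\infty)$, and the discount factor is $\gamma\in(0,1]$.

**Example 1 (LQR).** Let $s_{t+1}=As_t+b+Ba_t+\omega_t$ on $\mathbb R^n$, where the $\omega_t$ are i.i.d. with finite second moments. Let $c(s,a)=\frac12s^\top Qs+\frac12a^\top Ra$ with $Q,R\succ0$. We take $A$ invertible and $(A,B)$ controllable.

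### 3.1 Operators and Structured Classes

Define the noise operator and the noiseless Bellman operator by

$$[\boldsymbol Nv](y)=\int v(s')N(ds'|y),\qquad [\tilde{\boldsymbol T}w](s)=\inf_{a\in\mathcal K(s)}\big[c(s,a)+\gamma w(f(s,a))\big]. \tag{3.1}$$

The Bellman operator of the MDP is $\boldsymbol T=\tilde{\boldsymbol T}\boldsymbol N$. We write $\ell=\boldsymbol T0$.

**Definition 3.1.** A *value class* is a convex cone $\mathcal V$ of continuous functions on $\mathcal S$ such that:

- $\mathcal V$ contains all constants, and each member is bounded below;
- the span $\mathcal W$ of $\mathcal V$ is finite-dimensional;
- $\boldsymbol Nv$ is finite and continuous for every $v\in\mathcal V$.

The class is *structured* if $\boldsymbol T\mathcal V\subset\mathcal V$.

Constants can always be adjoined, because $\boldsymbol T(v+\lambda)=\boldsymbol Tv+\gamma\lambda$. The compatibility and selector hypotheses of [1] serve to produce this invariance, and we use them in no other way.

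Write $\mathcal U=\boldsymbol N\mathcal V$ and $\mathcal E=\boldsymbol N\mathcal W$. Let $\Omega$ be the interior of $\mathcal U$ in $\mathcal E$. It is convex, dense in $\mathcal U$, and satisfies $\Omega+\mathcal U\subset\Omega$.

**Key questions.**

1. Which value classes can be structured?
2. Which MDPs admit a structured class?

### 3.2 Main assumptions and their implications

Fix a structured class $\mathcal V$.

**Assumption 1 (Well-posedness).** The cost $c$ is inf-compact on $\mathcal K$, the map $f$ is continuous, and $\boldsymbol N$ is injective on $\mathcal W$.

Thus $\ell$ is inf-compact, and the infimum in (3.1) is attained for $w\in\mathcal U$. Injectivity is automatic without noise. It is also automatic for nondegenerate additive Gaussian noise, by uniqueness of the two-sided Laplace transform.

**Assumption 2 (Controllability).** For some $L\ge1$, the noiseless system $s'=f(s,a)$ can be driven from any state to any state in exactly $L$ steps. If $L>1$, then $\boldsymbol N\mathcal V=\mathcal V$.

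**Assumption 3 (Targets).** Every $y\in\mathcal S$ is the unique minimizer of some $w\in\mathcal U$.

**Assumption 4 (Reversible greedy dynamics).** For $w\in\Omega$ and $s\in\mathcal S$, all minimizers in (3.1) lead to the same post-decision state $f_w(s)$. The map $f_w$ is a bijection of $\mathcal S$.

**Example 1 (continued).** Let $\mathcal V$ consist of all quadratic functions that are bounded below. It is structured. The operator $\boldsymbol N$ translates a quadratic function and adds a constant, so it is injective and $\boldsymbol N\mathcal V=\mathcal V$. Assumption 2 holds with $L=n$, and the functions $|s-y|^2$ verify Assumption 3. If $w$ has Hessian $H$, then $f_w$ is affine with linear part $(I+\gamma BR^{-1}B^\top H)^{-1}A$. Hence Assumption 4 holds.

The first consequence of the assumptions is that greedy dynamics act linearly on the features.

**Lemma 3.2.** *Under Assumptions 1 and 4, the following hold.*

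1. *The map $(w,s)\mapsto f_w(s)$ is continuous on $\Omega\times\mathcal S$, and each $f_w$ is a homeomorphism.*
2. *The map $\tilde{\boldsymbol T}:\Omega\to\mathcal W$ is $C^1$. Its derivative $\mathfrak D\tilde{\boldsymbol T}(w)u=\gamma\,u\circ f_w$ is an isomorphism from $\mathcal E$ to $\mathcal W$.*
3. *Every $w\in\Omega$ is inf-compact.*

*Proof.* Each map $w\mapsto[\tilde{\boldsymbol T}w](s)$ is finite and concave, so $\tilde{\boldsymbol T}$ is continuous on $\Omega$.

Let $(w_j,s_j)\to(w,s)$, and let $a_j$ be corresponding greedy actions. The $w_j$ eventually lie in a simplex contained in $\Omega$, so they have a common lower bound. Hence $c(s_j,a_j)$ is bounded, and the pairs $(s_j,a_j)$ stay in a compact subset of $\mathcal K$. By lower semicontinuity, every limit point is greedy for $w$. Thus $f_{w_j}(s_j)\to f_w(s)$.

For small $t>0$, comparison of the two greedy actions gives

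$$\gamma\,u\circ f_{w+tu}\le\frac{\tilde{\boldsymbol T}(w+tu)-\tilde{\boldsymbol T}w}{t}\le\gamma\,u\circ f_w .$$

This proves the derivative formula and the continuity of the derivative. The derivative is injective because $f_w$ is onto. It is bijective because $\dim\mathcal E=\dim\mathcal W$.

In particular, $\ell=\tilde\ell\circ f_w$ for some $\tilde\ell\in\mathcal E$. This identity shows that $f_w$ is proper, hence a homeomorphism, and that $\tilde\ell$ is inf-compact. For small $\epsilon>0$, the function $w-\epsilon\tilde\ell$ lies in $\mathcal U$ and is therefore bounded below. So $w$ is inf-compact. ∎

We next measure costs relative to one greedy policy. Fix $w_0\in\Omega$ and $k\in\{1,L\}$. If $k>1$, then $\mathcal U=\mathcal V$, and the inverse function theorem gives $\tilde{\boldsymbol T}\Omega\subset\Omega$. Let $C_k(s,y)$ be the least discounted cost of a noiseless $k$-step path from $s$ to $y$. For $w\in\Omega$, put

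$$h_w=f_w\circ f_{\tilde{\boldsymbol T}w}\circ\cdots\circ f_{\tilde{\boldsymbol T}^{k-1}w}.$$

Define the *advantage* $\Delta_k$ and the associated operator $\boldsymbol M_k$ by

$$\Delta_k(h_{w_0}(s),y)=\gamma^{-k}\big(C_k(s,y)-[\tilde{\boldsymbol T}^kw_0](s)\big)+w_0(y), \tag{3.2}$$

$$[\boldsymbol M_kw](x)=\min_y\big[\Delta_k(x,y)+w(y)\big]. \tag{3.3}$$

**Lemma 3.3.** *Under Assumptions 1, 2 and 4, the following hold for $k\in\{1,L\}$.*

1. *$\Delta_k\ge0$, $\Delta_k(x,x)=0$, and $\Delta_k(x,\cdot)$ is inf-compact. Moreover, $\Delta_L$ is finite everywhere.*
2. *For $w\in\mathcal U$, the minimizer $g_w(x)$ in (3.3) is unique and continuous in $w$. The map $g_w$ is a homeomorphism, and $u\mapsto u\circ g_w$ is an automorphism of $\mathcal E$.*
3. *$\boldsymbol M_k:\Omega\to\mathcal E$ is $C^1$, with $\mathfrak D\boldsymbol M_k(w)u=u\circ g_w$.*
4. *$\inf w\le\boldsymbol M_kw\le w$, and $g_w$ fixes every minimizer of $w$.*

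*Proof.* The $k$-step paths of cost at most $\lambda$ form a compact set, so $C_k$ is attained where finite and is inf-compact. Dynamic programming gives

$$[\tilde{\boldsymbol T}^kw](s)=\min_y\,[C_k(s,y)+\gamma^kw(y)].$$

For $w\in\Omega$, an optimal path uses a greedy action at every step, so it ends at $h_w(s)$. Together with Assumption 2, this proves the first assertion. It also gives, for $w\in\mathcal U$,

$$g_w=h_{w_0+w}\circ h_{w_0}^{-1},\qquad \boldsymbol M_kw=\gamma^{-k}\big(\tilde{\boldsymbol T}^k(w_0+w)-\tilde{\boldsymbol T}^kw_0\big)\circ h_{w_0}^{-1}.$$

The second and third assertions follow from Lemma 3.2 and the chain rule. The fourth follows from the first and the uniqueness of $g_w(x)$. ∎

## 4. Rigidity of General MDPs

We can now answer both key questions.

**Theorem 4.1.** *Let $\mathcal V$ be a structured class satisfying Assumptions 1–4. Then there are an integer $n\ge0$ and a homeomorphism $z:\mathcal S\to\mathbb R^n$ with the following properties.*

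1. *Every $v\in\mathcal V$ is quadratic in $z$, and $\ell$ has a positive definite Hessian.*
2. *The conditional mean $\zeta=\boldsymbol Nz$ is a homeomorphism onto $\mathbb R^n$, and every $\boldsymbol Nv$ is quadratic in $\zeta$.*
3. *There are an invertible matrix $A$, a vector $b$, and a matrix $B$ of full column rank such that, for all $s,y\in\mathcal S$,*

$$\min\{c(s,a):f(s,a)=y\}=\begin{cases}\ell(s)+\frac12|\alpha|^2&\text{if }\zeta(y)=Az(s)+b+B\alpha,\\[2pt]+\infty&\text{if no such }\alpha\text{ exists.}\end{cases}$$

To read the theorem, keep only the cheapest actions leading to each post-decision state, and label them by $\alpha$. The MDP becomes

$$z_{t+1}=Az_t+b+B\alpha_t+\omega_t,\qquad c=\ell(z_t)+\tfrac12|\alpha_t|^2,\qquad \mathbb E[\omega_t\mid z_t,\alpha_t]=0 .$$

For each Hessian $H$ occurring in $\mathcal V$, the moment $\mathbb E[\omega_t^\top H\omega_t\mid z_t,\alpha_t]$ is quadratic, as it is for additive or multiplicative noise. Without noise, Assumption 2 makes $(A,B)$ controllable, and Example 1 supplies the converse.

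The proof uses the $L$-step problem to construct the coordinates and the one-step problem to identify the cost.

### 4.1 The State Space Is Euclidean

**Proposition 4.2.** *Under Assumptions 1–4, there is a homeomorphism $\zeta_0:\mathcal S\to\mathbb R^n$ in which every member of $\mathcal E$ is quadratic. Moreover, $\mathcal E$ contains $|\zeta_0|^2$ and all affine functions of $\zeta_0$.*

*Proof.* We use Lemma 3.3 with $k=L$ and omit the subscript.

*Step 1: a Lie group acts on the states.* The evaluation map $\mathcal S\to\mathcal E^*$ is continuous. It is injective by Assumption 3, and proper because $\mathcal E$ contains an inf-compact function. We may therefore regard $\mathcal S$ as a closed subset of $\mathcal E^*$. Its affine hull is the hyperplane $\mathcal H=\{\eta:\eta(1)=1\}$.

The linear automorphisms of $\mathcal E^*$ that map $\mathcal S$ onto itself form a closed group, and they preserve $\mathcal H$. Let $\mathcal G$ be the identity component. By Lemma 3.3, each $g_w$ extends to such an automorphism, continuously in $w\in\mathcal U$. Since $g_0$ is the identity, $g_w\in\mathcal G$.

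*Step 2: orbits are dense.* Let $w\in\mathcal U$ have the unique minimizer $y$. Because $\Delta$ is finite, the statement following (2.1) gives

$$g_{\tau w}(x)\to y\qquad\text{as }\tau\to\infty,\text{ for every }x\in\mathcal S. \tag{4.1}$$

Fix $y_1\in\mathcal S$. Let $\mathcal O=\mathcal Gy_1$, with its manifold structure, and let $n=\dim\mathcal O$. By (4.1) and Assumption 3, $\mathcal O$ is dense in $\mathcal S$. If $n=0$, then $\mathcal S$ is a point and we are done.

Members of $\mathcal E$ are analytic on $\mathcal O$. Hence a member that vanishes on a nonempty open subset of $\mathcal O$ is zero. Since $\mathcal O$ is immersed in $\mathcal E^*$, the differentials $du(x)$, $u\in\mathcal E$, fill every cotangent space.

*Step 3: minimizers are fixed points of contractions.* Choose $w_1\in\mathcal U$ with the unique minimizer $y_1$, and fix a norm on $\mathcal E^*$. By (4.1), the affine maps $g_{\tau w_1}|_{\mathcal H}$ converge to a constant map. So $g_*=g_{\tau w_1}$ is a strict contraction of $\mathcal H$ for some large $\tau$.

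The map $g_*$ fixes $y_1$, and $I-dg_*(y_1)$ is invertible on $T_{y_1}\mathcal O$. By the implicit function theorem, each $g$ in a neighborhood $\mathcal N\subset\mathcal G$ of $g_*$ has a fixed point $y(g)\in\mathcal O$ that depends smoothly on $g$. Shrink $\mathcal N$ so that it is open and consists of strict contractions. Then $y(g)$ is the only fixed point of $g$ in $\mathcal H$.

The set $\Omega_1=\{w\in\Omega:g_w\in\mathcal N\}$ is open and nonempty. Each $w\in\Omega_1$ has a minimizer by Lemma 3.2, and $g_w$ fixes it. Therefore $y(g_w)$ minimizes $w$.

*Step 4: the second derivative defines a tensor.* The maps $w\mapsto[\boldsymbol Mw](x)$ are concave. Apply Alexandrov's theorem at finitely many $x$ whose evaluations span $\mathcal E^*$. This gives $w\in\Omega_1$ at which $\mathfrak D\boldsymbol M$ is differentiable with a symmetric derivative. In particular, $w'\mapsto g_{w'}$ is differentiable at $w$. For $u\in\mathcal E$, define

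$$\xi_u=-\frac{d}{dt}\Big|_{t=0}g_{w+tu}\,g_w^{-1}.$$

This is an element of the Lie algebra of $\mathcal G$. It is thus a smooth vector field on $\mathcal O$ that maps $\mathcal E$ into itself. By Lemma 3.3,

$$(\xi_uu')\circ g_w=-\mathfrak D^2\boldsymbol M(w)(u,u').$$

It follows that $\xi_uu'=\xi_{u'}u$ and, by concavity, $\xi_uu\ge0$.

The value $[\xi_uu'](x)$ depends on $u'$ only through $du'(x)$. By symmetry, it depends on $u$ only through $du(x)$. Hence $\xi_u=G\,du$ for a symmetric positive semidefinite tensor $G$ on $\mathcal O$. It is smooth, because in local coordinates chosen from $\mathcal E$ its entries belong to $\mathcal E$.

*Step 5: the tensor is nondegenerate.* Put $y_t=y(g_{w+tu})$ and $y=y_0$. The curve $y_t$ in $\mathcal O$ is differentiable at $t=0$. Each $y_t$ is a critical point of $w+tu$ and a fixed point of $g_{w+tu}$. Differentiating these two statements gives

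$$\operatorname{Hess}w(y)\,\dot y=-du(y),\qquad (I-dg_w(y))\,\dot y=-G(y)\,du(y).$$

Since $du(y)$ is arbitrary, the first equation shows that $\operatorname{Hess}w(y)$ is invertible. The second then gives

$$G(y)=(I-dg_w(y))\,[\operatorname{Hess}w(y)]^{-1}.$$

This is invertible because $g_w$ is a strict contraction. So $G^{-1}$ is a Riemannian metric on a connected neighborhood of $y$ in $\mathcal O$. There $\nabla u=\xi_u$, and $\mathcal E$ is a gradient algebra.

*Step 6: the chart is global.* By Proposition 2.2(a), each $u\in\mathcal E$ agrees near $y$ with a quadratic function $\hat u$ of a chart. Some $e\in\mathcal E$ has $\hat e(x)=\frac12|x|^2$, and $\xi_e$ acts as $x\cdot\partial_x$. The $\hat u$ include all affine functions, because their differentials at $0$ are arbitrary and they are closed under taking homogeneous parts.

Define $\iota:\mathbb R^n\to\mathcal E^*$ by $\iota(x)(u)=\hat u(x)$. This is a closed embedding, and it maps a ball about $0$ onto an open subset of $\mathcal O$. Since $\exp(t\xi_e)\in\mathcal G$ and

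$$\exp(t\xi_e)\,\iota(x)=\iota(\exp(t)\,x),$$

the whole image $\iota(\mathbb R^n)$ is an open subset of $\mathcal O$. It is also closed, so it equals $\mathcal O$. Thus $\mathcal O$ is closed and dense in $\mathcal S$, and $\mathcal S=\iota(\mathbb R^n)$. Take $\zeta_0=\iota^{-1}$. ∎

### 4.2 The Advantage Is Quadratic

We now identify $\mathcal S$ with $\mathbb R^n$ through $\zeta_0$ and use Lemma 3.3 with $k=1$.

**Proposition 4.3.** *There is a matrix $B_0$ of full column rank such that*

$$\Delta_1(x,y)=\min\big\{\tfrac12|\alpha|^2:y=x+B_0\alpha\big\}.$$

*Proof.* The components of $g_w$ and the function $|g_w|^2$ belong to $\mathcal E$. So $g_w$ is affine by the growth test. Every $w\in\Omega$ is inf-compact and can be written as

$$w(x)=\mu+\tfrac12(x-y)^\top H(x-y),\qquad H\succ0 .$$

Because $\mathcal E$ contains all affine functions, $(\mu,y,H)$ are smooth coordinates on $\Omega$, with $y$ varying freely in an open subset of $\mathbb R^n$. The fourth assertion of Lemma 3.3 gives

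$$[\boldsymbol M_1w](x)=\mu+\tfrac12(x-y)^\top\hat H(x-y),\qquad g_w(x)=y+K(x-y),$$

where $0\preceq\hat H\preceq H$ and $K$ is invertible.

Along a smooth curve in $\Omega$, we have $\frac{d}{dt}\boldsymbol M_1w=\dot w\circ g_w$. Comparing the terms of degree one and two in $x-y$ yields

$$\dot y^\top\hat H=\dot y^\top HK,\qquad \dot{\hat H}=K^\top\dot HK .$$

As $\dot y$ is arbitrary, $\hat H=HK$. So $\hat H$ is invertible and $K\hat H^{-1}=H^{-1}$. Consequently,

$$\frac{d}{dt}\big(\hat H^{-1}-H^{-1}\big)=-\hat H^{-1}K^\top\dot HK\hat H^{-1}+H^{-1}\dot HH^{-1}=0 .$$

Thus $\hat H^{-1}-H^{-1}$ is a constant positive semidefinite matrix on $\Omega$. Write it as $B_0B_0^\top$, with $B_0$ of full column rank. By (2.2),

$$\min_{y'}\big[\Delta_1(x,y')+w(y')\big]=\min_\alpha\big[\tfrac12|\alpha|^2+w(x+B_0\alpha)\big],\qquad w\in\Omega .$$

Now let $y$ be any state. Assumption 3 provides a nonnegative $w_y\in\mathcal U$ that vanishes only at $y$. Replace $w$ by $w+\tau w_y$, let $\tau\to\infty$, and apply (2.1) to both sides. Subtracting $w(y)$ gives the claim. ∎

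### 4.3 Proof of Theorem 4.1

Let $z=\zeta_0\circ f_{w_0}$. By Lemma 3.2, $z$ is a homeomorphism and $\mathcal W=\{u\circ f_{w_0}:u\in\mathcal E\}$. So $\mathcal W$ consists of quadratic functions of $z$, and it contains $|z|^2$ and all affine functions. Since $\ell$ is inf-compact, its Hessian is positive definite.

Jensen's inequality gives $|\boldsymbol Nz|^2\le\boldsymbol N|z|^2$. By the growth test, $\zeta=\boldsymbol Nz$ is affine in $\zeta_0$. This affine map is invertible because $\boldsymbol N$ is injective. The first two assertions follow.

By (3.2),

$$C_1(s,y)=[\tilde{\boldsymbol T}w_0](s)-\gamma w_0(y)+\gamma\Delta_1(f_{w_0}(s),y).$$

Proposition 4.3 shows that $C_1(s,y)$ is finite exactly when $\zeta_0(y)=z(s)+B_0\alpha'$ for some $\alpha'$. It is then quadratic in $(z(s),\alpha')$, with a positive definite Hessian because $C_1$ is inf-compact. Complete the square in $\alpha'$, rescale, and express $\zeta_0$ through $\zeta$. This gives the formula in the third assertion.

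Finally, let $H$ be the Hessian of $w_0$ in the coordinates $\zeta$. From $z$ to $\zeta$, the bijection $f_{w_0}$ has linear part $(I+\gamma BB^\top H)^{-1}A$. Hence $A$ is invertible. ∎

### 4.4 Necessity of the Assumptions

Each of the following models has a structured class, satisfies every hypothesis except the one named, and violates the conclusion.

**Injective noise.** On $\mathbb R$, take $f(s,a)=a$ and $c=s^2+1+\cos2\pi s+(a-s)^2$, with additive noise uniform on $[-\frac12,\frac12]$. Adjoin the multiples of $\cos2\pi s$ to the class of Example 1. The noise annihilates the cosine. The class has dimension four, whereas quadratic functions on $\mathbb R$ have dimension three.

**Controllability.** On $\mathbb R$, take a single action, $s'=s/2$, and $c=s^2$. Let $\mathcal V$ consist of the polynomials of degree at most four that are bounded below.

**Targets.** Take $\mathcal S=\mathcal A=[0,\infty)$, $s'=a$, and $c=s+(\sqrt s-\sqrt a)^2$. Let $\mathcal V=\{\theta s+\lambda:\theta\ge0,\ \lambda\in\mathbb R\}$. The greedy dynamics are $s\mapsto s/(1+\gamma\theta)^2$. This class separates points, so separation cannot replace Assumption 3.

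**Reversible greedy dynamics.** Take a finite set with at least two states, $s'=a$, and the class of all functions.

## 5. Smooth MDPs with Arbitrary Value Classes

Assumptions 3 and 4 restrict the class. For instance, the class $\{s^\top Qs:Q\succeq0\}$ used in [1] does not satisfy Assumption 3. For smooth models, both assumptions can be removed. Throughout this section, $\mathcal S=\mathbb R^n$ and $\mathcal A=\mathbb R^m$.

**Assumption 5 (Smooth model).** The following hold.

- Each $c(s,\cdot)$ has a unique minimizer $\pi_0(s)$, and $\pi_0$ is smooth.
- The set $\mathcal K$ contains a neighborhood of the graph of $\pi_0$ on which $c$ and $f$ are smooth, and $R(s)=\nabla_a^2c(s,\pi_0(s))\succ0$.
- The drift $f_0(s)=f(s,\pi_0(s))$ is a diffeomorphism of $\mathbb R^n$.
- The function $\boldsymbol Nv$ is smooth for every $v\in\mathcal V$.

The last condition is automatic for nondegenerate additive Gaussian noise. Along a trajectory $s_{t+1}=f_0(s_t)$, write $A_t=df_0(s_t)$ and $B_t=\partial_af(s_t,\pi_0(s_t))$.

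**Assumption 6 (Controllable linearization).** One of the following holds.

- (a) The matrix $\partial_af(s,\pi_0(s))$ has rank $n$ for every $s$.
- (b) $\boldsymbol N\mathcal W\subset\mathcal W$, and for every $s_0$ the ranges of $(A_t\cdots A_0)^{-1}B_t$, $t\ge0$, span $\mathbb R^n$.

### 5.1 Expansion of the Bellman Operator

Put $\boldsymbol P_0v=(\boldsymbol Nv)\circ f_0$ and $g(s,a)=f_0^{-1}(f(s,a))$, so that $g(s,\pi_0(s))=s$. With $w=\gamma\boldsymbol P_0v$, we have

$$[\boldsymbol Tv](s)=\min_a\big[c(s,a)+w(g(s,a))\big].$$

Let $E(s)=\partial_ag(s,\pi_0(s))$ and $G=ER^{-1}E^\top$.

For smooth $w$ and small $\epsilon$, the implicit function theorem gives a local minimizer of $c(s,\cdot)+\epsilon w(g(s,\cdot))$ near $\pi_0(s)$. Write the Taylor series of the local minimum value as $\ell(s)+\sum_{j\ge1}\epsilon^j[F_j(w)](s)$. Each $F_j(w)$ is smooth in $s$ and is a homogeneous polynomial of degree $j$ in $w$ and its derivatives. The first two coefficients are

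$$F_1(w)=w,\qquad F_2(w)=-\tfrac12\,dw^\top G\,dw . \tag{5.1}$$

**Lemma 5.1.** *Let $\mathcal V$ be a value class satisfying Assumptions 1 and 5. If $\boldsymbol T\mathcal V$ lies in a finite-dimensional space $\mathcal W'$, then $F_j(w)\in\mathcal W'$ for all $j$ and all $w\in\boldsymbol P_0\mathcal W$.*

*Proof.* Let $v\in\mathcal V$, so that $w=\gamma\boldsymbol P_0v$ is bounded below. By inf-compactness, the minimizers defining $[\boldsymbol T(\epsilon v)](s)$ tend to $\pi_0(s)$ as $\epsilon\downarrow0$. They therefore coincide with the local minimizer for small $\epsilon$. Hence, pointwise,

$$F_j(w)=\lim_{\epsilon\downarrow0}\epsilon^{-j}\Big(\boldsymbol T(\epsilon v)-\ell-\sum_{i<j}\epsilon^iF_i(w)\Big).$$

Induction gives $F_j(w)\in\mathcal W'$. The polynomial map $v\mapsto F_j(\gamma\boldsymbol P_0v)$ thus vanishes modulo $\mathcal W'$ on an open subset of $\mathcal W$, and so on all of $\mathcal W$. ∎

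### 5.2 The Bellman Operator Is a Riccati Map

**Theorem 5.2.** *Let $\mathcal V$ be a structured class satisfying Assumptions 1, 5 and 6. Then there is a diffeomorphism $z$ of $\mathbb R^n$ such that:*

1. *All members of $\mathcal W=\boldsymbol P_0\mathcal W$ are quadratic in $z$. In particular, $\dim\mathcal W\le\binom{n+2}{2}$.*
2. *For a constant matrix $B\in\mathbb R^{n\times m}$ and all $v\in\mathcal V$,*

$$[\boldsymbol Tv](z)=\min_{\alpha\in\mathbb R^m}\Big[\ell(z)+\tfrac12|\alpha|^2+\gamma[\boldsymbol P_0v](z+B\alpha)\Big].$$

*Proof.* Lemma 5.1 with $j=1$ gives $\boldsymbol P_0\mathcal W\subset\mathcal W$, and injectivity gives equality. So $\mathcal W$ consists of smooth functions. The case $j=2$ and polarization show that $\mathcal W$ is closed under $(u,u')\mapsto du^\top G\,du'$. Under Assumption 6(a), $G\succ0$, and $\mathcal W$ is a gradient algebra for the metric $G^{-1}$.

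Under Assumption 6(b), $\boldsymbol N\mathcal W=\mathcal W$, so composition with $f_0$ is an automorphism of $\mathcal W$. The closure property therefore also holds for the pullbacks of $G$ by the iterates of $f_0$, namely

$$G_t(s_0)=(A_t\cdots A_0)^{-1}B_t\,R(s_t)^{-1}B_t^\top(A_t\cdots A_0)^{-\top}.$$

Choose $\epsilon_t>0$ decreasing so fast that $\bar G=\sum_t\epsilon_tG_t$ converges with all derivatives on compact sets. Then $\bar G\succ0$, and closure passes to the limit. So $\mathcal W$ is a gradient algebra for $\bar G^{-1}$.

In both cases $\mathcal W$ contains the inf-compact function $\ell$, and Proposition 2.2(b) gives the first assertion. The second is proved in Appendix B. ∎

The theorem identifies the Bellman operator on $\mathcal V$; a small class need not determine the rest of the model. It also gives simple obstructions. For example, if $\ell$ has more than one critical point, as a double-well cost does, then no structured class satisfies its hypotheses.

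### 5.3 Stage-Dependent Classes

In finite-horizon problems, the class may change from stage to stage. One might hope to let it grow, for instance by raising a polynomial degree at each backup. The next result rules this out.

**Theorem 5.3.** *Let $\mathcal V_0,\dots,\mathcal V_{\bar k}$ be value classes with spans $\mathcal W_k$, each satisfying Assumptions 1, 5 and 6(a). Suppose that the members of every $\boldsymbol P_0\mathcal W_k$ are real-analytic, and that $\boldsymbol T\mathcal V_k\subset\mathcal W_{k+1}$ for $k<\bar k$. Then:*

1. *$\dim\mathcal W_k\le\binom{n+2}{2}$ for every $k<\bar k$.*
2. *For all but at most $\binom{n+2}{2}$ of the indices $k\in\{1,\dots,\bar k\}$, some diffeomorphism of $\mathbb R^n$ makes every member of $\mathcal W_k$ quadratic.*

The proof rests on a statement about a single backup.

**Lemma 5.4.** *Under the hypotheses of Lemma 5.1 and Assumption 6(a), no $w\in\boldsymbol P_0\mathcal W$ vanishes at a point to a finite order $\nu\ge3$.*

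*Proof.* See Appendix C. ∎

*Proof of Theorem 5.3.* Let $k<\bar k$. By Lemma 5.4 and analyticity, a member of $\boldsymbol P_0\mathcal W_k$ is determined by its second-order Taylor polynomial at one point. As $\boldsymbol P_0$ is injective, the first assertion follows.

Lemma 5.1 gives $\boldsymbol P_0\mathcal W_{k-1}\subset\mathcal W_k$. The dimensions are therefore nondecreasing, and they increase at no more than $\binom{n+2}{2}$ indices, including $\bar k$. At every other index, $\mathcal W_k=\boldsymbol P_0\mathcal W_{k-1}$. By (5.1) and Lemma 5.1, this space is then a gradient algebra containing $\ell$. Proposition 2.2(b) applies. ∎

**Remark 5.5.** Exceptional stages do occur. Let $\psi$ be the convex conjugate of $\psi^*(s)=s^2+s^4$. Take $s'=a$ and $c=s^2+\psi^*(s)+\psi(a)-sa$. For $v(s)=\theta\psi(s)+\lambda s$ with $\theta>0$,

$$[\boldsymbol Tv](s)=s^2+\psi^*(s)-(1+\gamma\theta)\,\psi^*\!\Big(\frac{s-\gamma\lambda}{1+\gamma\theta}\Big).$$

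These backups and the constants span the five-dimensional space of quartic polynomials. By Theorem 5.3, the backup of any value class with that span is infinite-dimensional.

## 6. Conclusion

We showed that a finite-dimensional structured class forces linear-quadratic structure on a controllable, nondegenerate MDP. On Polish spaces, the Euclidean coordinates, affine dynamics, and quadratic cost all follow from invariance of the class. For smooth systems, no richness condition is needed to obtain the Riccati recursion, and stage-dependent features give no escape in the fully actuated case. Within the scope of these results, applying the framework of [1] beyond linear-quadratic recursions requires infinite-dimensional classes or approximate closure.

We have not treated underactuated systems whose noise does not preserve the class. It also remains open whether a small inherent Bellman error forces a model to be close to a linear-quadratic one.

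## Appendix A. Proof of Proposition 2.2

**Lemma A.1.** *If a member of a gradient algebra vanishes at $y$ together with its first and second derivatives, then it is zero.*

*Proof.* Let $\mathcal F$ be the subspace of such functions, and suppose that $\mathcal F\ne0$. It is closed under $\bullet$. For nonzero $u\in\mathcal F$, the function $u\bullet u$ is nonnegative and nonzero, since $u$ is not constant.

Let $\lambda$ be a sum of point evaluations that span $\mathcal F^*$. The set $\{u\in\mathcal F:u\ge0,\ \lambda(u)=1\}$ is nonempty, compact, and convex. By Brouwer's theorem, the map $u\mapsto(u\bullet u)/\lambda(u\bullet u)$ has a fixed point in it. After rescaling, we obtain a nonzero $p\in\mathcal F$ with $|\nabla p|^2=2p$.

Differentiation gives $(\operatorname{Hess}p)\nabla p=\nabla p$. Thus $\operatorname{Hess}p$ has the eigenvalue $1$ wherever $p>0$. The set $\{p=0,\ \operatorname{Hess}p=0\}$ is closed and contains $y$. It is also open: near any of its points $\|\operatorname{Hess}p\|<1$, which forces $p=0$. By connectedness, $p=0$ everywhere, a contradiction. ∎

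Let $\mathcal E_y=\{u\in\mathcal E:u(y)=0,\ du(y)=0\}$. By Lemma A.1, its members are determined by their Hessians at $y$. If $u,u'\in\mathcal E_y$ have Hessians $H,H'$ in an orthonormal basis, then $u\bullet u'\in\mathcal E_y$ has Hessian $\frac12(HH'+H'H)$. So every polynomial in $H$ without constant term is again such a Hessian. Interpolating on the spectrum of $H$ gives two facts.

- If $H\succeq0$, then $u=u'\bullet u'$, where $u'$ has Hessian $H^{1/2}$. Hence $u\ge0$ on all of $\mathcal X$.
- The orthogonal projection onto the range of $H$ is the Hessian of some $e\in\mathcal E_y$. It satisfies $e\bullet e=e$, that is, $|\nabla e|^2=2e$.

*Choice of $e$.* In case (a), subtract a constant from the given function and apply the second fact. Then $e$ has Hessian $I$. Choose a compact neighborhood of $y$ in which $y$ is the only zero of $e$. Let $\mathcal X'$ be the part of this neighborhood where $e$ is smaller than its minimum on the boundary.

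In case (b), let $u\in\mathcal E$ be inf-compact, normalized to have minimum $0$ at a point $y$. Construct $e$ from $u$. For large $\kappa$, the Hessian of $\kappa e-u$ is positive semidefinite, so $\kappa e\ge u$ everywhere. Thus $e$ is inf-compact. Put $\mathcal X'=\mathcal X$.

*Construction of the chart.* Away from $Z=\{s\in\mathcal X':e(s)=0\}$, the function $\sqrt{2e}$ has gradient of norm one. Its descending gradient curve from $s\in\mathcal X'$ is a unit-speed geodesic that stays in a compact set. This curve reaches $Z$ at time $\sqrt{2e(s)}$, at the point

$$r(s)=\exp_s(-\nabla e(s)).$$

The map $r$ is a smooth retraction of $\mathcal X'$ onto $Z$.

In case (a), $Z=\{y\}$ by construction. In case (b), $Z$ is a compact manifold without boundary, and it is contractible because it is a retract of $\mathbb R^n$. Its top homology with coefficients in $\mathbb Z/2$ is nonzero, so its dimension is zero. Again $Z=\{y\}$.

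Identify $T_y\mathcal X$ isometrically with $\mathbb R^n$. Let $z(s)$ be the initial velocity of the reversed geodesic $t\mapsto\exp_s(-(1-t)\nabla e(s))$. The map $z$ is smooth, and

$$\exp_y z(s)=s,\qquad |z(s)|^2=2e(s).$$

So $z$ is an injective local diffeomorphism, and it is a normal chart at $y$. In case (a), restrict it to the preimage of a ball. In case (b), it is open and proper, hence onto $\mathbb R^n$. The geodesic $t\mapsto\exp_y(tz(s))$ has velocity $\nabla e(s)$ at $t=1$. Therefore $\nabla e$ is the Euler field $\Theta=z\cdot\partial_z$.

*The degree bound.* Since $\Theta u=2e\bullet u$, the operator $\Theta$ preserves $\mathcal E$. For $u\in\mathcal E$, the function $\Theta(\Theta-1)(\Theta-2)u$ has zero second-order Taylor polynomial at $0$. It vanishes by Lemma A.1. Its value at $tz$ is $t^3\frac{d^3}{dt^3}u(tz)$. Hence $u$ equals its second-order Taylor polynomial along every ray, and so $u$ is quadratic. Invariance under $\Theta$ gives the statement about homogeneous parts. ∎

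## Appendix B. Proof of the Second Assertion of Theorem 5.2

We work in the coordinates $z$. Let $U=\{r\in\mathbb R^n:r^\top z\in\mathcal W\}$, and let $\mathcal J$ be the space of Hessians of members of $\mathcal W$. For $H\in\mathcal J$ and $r\in U$, the linear part of $(\frac12z^\top Hz)\bullet(r^\top z)$ is $\frac12r^\top Hz$. Hence $HU\subset U$.

Let $v$ be interior to $\mathcal V$, and put $w=\gamma\boldsymbol P_0v$. For small $\epsilon>0$, the function $w-\epsilon|z|^2$ lies in $\boldsymbol P_0\mathcal V$ and is bounded below. Therefore

$$w(z)=\mu+\tfrac12(z-y)^\top H(z-y),\qquad H\succ0,\quad y\in H^{-1}U=U.$$

The triples $(\mu,y,H)\in\mathbb R\times U\times\mathcal J$ are smooth coordinates on the set of such $w$. Define

$$[\boldsymbol Mw](z)=[\boldsymbol Tv-\ell](z)=\min_a\big[c(z,a)-\ell(z)+w(g(z,a))\big].$$

This function is quadratic and satisfies $\mu\le\boldsymbol Mw\le w$. So it equals $\mu+\frac12(z-y)^\top\hat H(z-y)$ for some $\hat H$.

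At $z=y$, the only minimizer is $\pi_0(y)$. By inf-compactness, the minimizers at nearby $z$ are close to it. With $a=\pi_0(z)+\delta$, the objective equals

$$\mu+\tfrac12\delta^\top R(y)\delta+\tfrac12\big(z-y+E(y)\delta\big)^\top H\big(z-y+E(y)\delta\big)$$

up to terms of third order in $(z-y,\delta)$. By (2.2), $\hat H=(H^{-1}+G(y))^{-1}$. In particular, $\boldsymbol M$ is smooth.

It remains to show that $G(y)$ does not depend on $w$. Let $a$ be greedy at $z$. The affine map $w'\mapsto c(z,a)-\ell(z)+w'(g(z,a))$ touches $w'\mapsto[\boldsymbol Mw'](z)$ from above at $w$. Hence

$$[\mathfrak D\boldsymbol M(w)u](z)=u(g(z,a)).$$

If $u\in\mathcal W$ is affine, then $u^2\le\kappa(1+|z|^2)$ for some $\kappa$. It follows that

$$(\mathfrak D\boldsymbol M(w)u)^2\le\kappa\,\mathfrak D\boldsymbol M(w)(1+|z|^2).$$

By the growth test, $\mathfrak D\boldsymbol M(w)u$ is affine.

Varying $y$ within $U$, with $\mu$ and $H$ fixed, changes $w$ by an affine function. So $\hat H$, and hence $G(y)$, has zero derivative in $y$ along $U$. The interior of $\mathcal V$ is connected, so $G(y)$ equals a constant matrix $BB^\top$ with $B\in\mathbb R^{n\times m}$. Equation (2.2) now gives the formula for interior $v$.

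For fixed $z$, both sides of the formula are finite infima of affine functions of $v\in\mathcal V$. They are concave and upper semicontinuous, hence continuous on segments. The formula therefore extends to all of $\mathcal V$. ∎

## Appendix C. Proof of Lemma 5.4

Suppose otherwise. After an affine change of coordinates, we may assume that $G(0)=I$ and $w(s)=w_\nu(s)+O(|s|^{\nu+1})$, where $w_\nu\ne0$ is a homogeneous polynomial of degree $\nu\ge3$. Substitute

$$s=\delta x,\qquad a=\pi_0(\delta x)+\delta\alpha,\qquad \epsilon=\delta^{2-\nu}t .$$

The function $\delta^{-2}[c(s,a)-\ell(s)+\epsilon w(g(s,a))]$ extends smoothly to $\delta=0$, where it equals

$$\tfrac12\alpha^\top R(0)\alpha+t\,w_\nu(x+E(0)\alpha).$$

Its local minimum in $\alpha$ is smooth in $(\delta,x,t)$ near $t=0$. At $\delta=0$, this minimum is the local minimum $\phi(x,t)$ of $\frac12|x'-x|^2+tw_\nu(x')$ near $x'=x$.

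Let $\sum_{j\ge1}t^j\phi_j(x)$ be the Taylor series of $\phi$ in $t$. Comparing coefficients gives

$$\phi_j(x)=\lim_{\delta\to0}\delta^{-2-j(\nu-2)}\,[F_j(w)](\delta x).$$

So if $\phi_j\ne0$, then $F_j(w)$ vanishes at $0$ to order exactly $2+j(\nu-2)$, and $\phi_j$ is homogeneous of that degree. Functions with distinct finite orders of vanishing are linearly independent, and Lemma 5.1 places every $F_j(w)$ in $\mathcal W'$. Hence only finitely many $\phi_j$ are nonzero. Since $\phi_1=w_\nu\neq0$, there is a last nonzero coefficient $\phi_J$.

By the envelope theorem, $V=\phi/t$ satisfies the Hamilton–Jacobi equation $\partial_tV=-\frac12|\nabla_xV|^2$. The coefficient of $t^{2J-2}$ in this equation gives

$$0=(2J-1)\,\phi_{2J}=-\tfrac12|\nabla\phi_J|^2 .$$

So $\phi_J$ is constant. This is impossible, because it is nonzero and homogeneous of positive degree. ∎
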